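# LEARNING PHYLOGENIES WITHOUT RECOVERING THE TREE

Claude

*Autonomous unpublished manuscript*

We consider the problem of learning a Markov model on an unknown tree from samples at its leaves. We call a model visible if each internal vertex is linked by well-conditioned channels to two leaves in different directions, or to one adjacent leaf. For any fixed number of states, we give a polynomial-time proper learning algorithm for visible models. In particular, the theorem of Mossel and Roch on nonsingular phylogenies holds without its upper bound on determinants and without its lower bound on marginals, and many singular edges can be allowed. We also extend the two-state theorem of Cryan, Goldberg and Goldberg to a class of $k$-state models with arbitrary branch lengths. Finally, if learning parity with noise is hard, a constant lower bound on determinants cannot be replaced by any bound tending to zero.

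*Key words and phrases.* Evolutionary trees, hidden Markov models, latent tree models, PAC learning.

**1. Introduction.** This paper is about learning Markov models on trees when only the leaves are observed. In phylogenetics, the leaves are living species and a sample is one site of their aligned sequences. Hidden Markov models arise when the internal vertices form a path. The goal is to find, in polynomial time, a tree and transition matrices that approximately reproduce the distribution at the leaves.

The general problem is at least as hard as learning parity with noise [12, 13]. Mossel and Roch [13] gave a polynomial-time algorithm for binary trees with $n$ leaves under three assumptions:

- (A) Every transition matrix has $|\det P|>\beta$, for a constant $\beta>0$.
- (B) Every transition matrix has $|\det P|<1-1/\mathrm{poly}(n)$.
- (C) Every state has probability at least $1/\mathrm{poly}(n)$ at every vertex.

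Their algorithm first recovers the tree and then applies the spectral method of Chang [4]. They asked whether (A) can be weakened, whether (B) can be removed, and whether their method can be extended to cover all two-state models. The other work closest to ours falls into three groups.

- All two-state models can be learned, by a theorem of Cryan, Goldberg and Goldberg [6]. Much better bounds for symmetric two-state models are given in [5].
- Daskalakis, Mossel and Roch [7] recover a contracted subforest of the tree without bounds on branch lengths. The tree can also be recovered under rank conditions [1], and its recovery from noisy observations of all vertices is studied in [3, 11]. These results concern the topology and give no guarantee in total variation.
- Hidden Markov models can be learned improperly under rank conditions [9]. Sample bounds that need only full-rank emissions appear in [10]. Here the order of the observations is known.

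We show that (A) alone suffices. In fact, it is enough that each internal vertex have well-conditioned paths to two suitable leaves. The matrices off these paths are arbitrary.

In this generality neither the tree nor the matrices are identifiable. Identity edges leave no trace, and if the state of a vertex is deterministic, the subtrees at that vertex are independent. Our algorithm therefore makes no attempt at recovery. It lists possible descriptions of a single hidden vertex, most of them spurious, and combines them by a dynamic program that compares estimated likelihoods. It never needs to decide which descriptions are genuine.

Several ingredients are borrowed. Nearby leaves are used as proxies for hidden vertices in [13]. Listing candidates and selecting by likelihood is the strategy of [8]. Inverting a channel to obtain an unbiased loss is standard in learning with noisy labels [15]. Dynamic programs over separators have been used for fully observed models [14]. The main new ingredient is a test for conditional dependence that is *monotone along the tree* (Lemma 4). It makes the partitions found at neighboring vertices nested, so that errors only add up.

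1.1. *Definitions and results.* Let $\mathcal T$ be a tree with leaf set $[n]$. A *Markov model* on $\mathcal T$ with $k\ge2$ states consists of a root, a distribution at the root, and a $k\times k$ stochastic matrix on each edge directed away from the root. We write $X_v$ for the state of $v$, $\pi_v$ for its law, and $\mu$ for the law of the leaves. Vertices of degree 2 can be suppressed, so we assume that internal degrees are at least 3. We also assume $n\ge3$, since for $n\le 2$ the empirical distribution is itself a Markov model. A *branch* at $u$ is a component of $\mathcal T\setminus\{u\}$.

Reversed edges are given stochastic matrices by Bayes' rule, $\pi_u(i)P^{uv}_{ij}=\pi_v(j)P^{vu}_{ji}$. Rows left undetermined are fixed arbitrarily. The model can then be rooted at any vertex. For general $u,v$, let $P^{uv}$ be the product of the matrices along the path from $u$ to $v$, with $P^{uu}=I$. The $i$th row of a matrix $M$ is $M_i$, and $\|M\|=\max_i\|M_i\|_1$.

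DEFINITION 1. Let $\Lambda\ge1$. A leaf $a$ *sees* a vertex $u$ if $P^{ua}$ is invertible and $\|(P^{ua})^{-1}\|\le\Lambda$. A *witness set* for an internal vertex $u$ consists either of two leaves that see $u$ and lie in different branches at $u$, or of one leaf that sees $u$ and is adjacent to $u$. The model is $\Lambda$-*visible* if every internal vertex has a witness set.

Let $\varepsilon,\delta\in(0,1/2]$. An algorithm *learns* a class of models if, given independent samples from $\mu$, it outputs with probability at least $1-\delta$ a $k$-state Markov model on a tree whose leaf law is within $\varepsilon$ of $\mu$ in total variation. This is the notion of proper learning used in [13]. The algorithm knows the parameters of the class, but not the tree. Constants in exponents are absolute.

Our main result is the following.

THEOREM 1. *The $\Lambda$-visible models can be learned from $(nk\Lambda/\varepsilon)^{O(1)}\log(1/\delta)$ samples in time $(nk\Lambda/\varepsilon)^{O(k^2)}\log(1/\delta)$.*

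*If, in addition, every internal vertex $u$ is seen by leaves in three different branches and satisfies $\min_i\pi_u(i)\ge\sigma$, they can be learned in time $\mathrm{poly}(n,k,\Lambda,1/\sigma,1/\varepsilon,\log(1/\delta))$.*

For phylogenies, this gives the following strengthening of Theorem 1 of [13].

COROLLARY 1. *Fix $k$ and $0<\beta\le1/2$. The models with $|\det P^e|\ge\beta$ on every edge directed away from the root can be learned in polynomial time, from $n^{O(\log(1/\beta))}(k/\varepsilon)^{O(1)}\log(1/\delta)$ samples. If also $\pi_v(i)\ge\sigma$ for all $v$ and $i$, they can be learned in time polynomial in $n$, $k$, $1/\sigma$, $1/\varepsilon$ and $\log(1/\delta)$, with $k$ no longer fixed.*

Theorem 1 also applies to singular models. Take any Markov model on any tree, and observe each vertex through its own unknown channel $O$ with $\|O^{-1}\|\le\Lambda$. The resulting model is $\Lambda$-visible, whatever the hidden transitions are. This includes hidden Markov models with well-conditioned emissions and arbitrary transitions, even if the order of the observations is unknown.

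1.2. *Matrices close to rank one.* It was suggested in [13] that small determinants should be harmless when they come from matrices close to rank one. We prove a precise form of this. Let
$$\tau(P)=\tfrac12\max_{i,j}\|P_i-P_j\|_1$$
be the Dobrushin coefficient. It vanishes exactly when $P$ has rank one.

THEOREM 2. *Let $C\ge1$. The models with $|\det P^e|\ge\tau(P^e)^C$ on every edge directed away from the root can be learned from $(nk/\varepsilon)^{O(C^2)}\log(1/\delta)$ samples in time $(nk/\varepsilon)^{O(C^2k^2)}\log(1/\delta)$.*

For $k=2$ we always have $|\det P|=\tau(P)$, so this contains the theorem of [6].

For general $k$, suppose that $P^e=\exp(t_eQ_e)$, where the off-diagonal rates of $Q_e$ lie in $[r_e,\lambda r_e]$. Then $\det P^e\ge\exp(-k(k-1)\lambda r_et_e)$. The chain is refreshed to a uniform state at rate $kr_e$, so $\tau(P^e)\le\exp(-kr_et_e)$. Hence Theorem 2 applies with $C=(k-1)\lambda$. The branch lengths and root distribution are arbitrary, and the rate matrices may be nonreversible and may vary between edges.

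1.3. *Hardness for small determinants.* The *noisy parity assumption* ([13], Conjecture 1) is that, for some $\alpha\in(0,1/2)$, no polynomial-time algorithm learns $a\in\mathbb F_2^m$ from examples $(x,\langle a,x\rangle+e)$. Here $x$ is uniform and $e$ is an independent Bernoulli$(\alpha)$ bit. Put $\beta_0=\min\{2^{-20},(1-2\alpha)^2/4\}$.

THEOREM 3. *Make the noisy parity assumption. Consider four-state models with uniform marginals on binary trees, and take $\varepsilon=(1-2\alpha)/20$ and $\delta=1/10$.*

(i) *For constant $0<\beta<\beta_0$, no polynomial-time algorithm learns the models with $\beta<|\det P^e|\le1/4$ from $O(n^{\log_2(1/\beta)/20})$ samples. Hence, if $\beta_n\to0$, the models with $\beta_n<|\det P^e|\le1/4$ cannot be learned in polynomial time.*

(ii) *No polynomial-time algorithm learns the models in which every matrix either has rank one or has $|\det P^e|\ge\beta_0$.*

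Under this assumption, the exponent of $n$ in the sample bound of Corollary 1 has the right order as $\beta\to0$. Moreover, the hypotheses of Corollary 1 and Theorem 2 cannot be mixed edge by edge.

Section 2 describes the algorithm and Section 3 analyzes it. Theorems 2 and 3 are proved in the Appendix.

**2. Overview of the algorithm.** We use the parameters
$$q=\lceil100nk\Lambda/\varepsilon\rceil,\qquad \xi=q^{-50},\qquad \Delta=q^{-23},\qquad \rho=q^{-3}.$$
For matrices $M,N$ and a vertex $u$, put
$$\langle M,N\rangle=\sum_{i,j}M_{ij}N_{ij},\qquad |M|_1=\sum_{i,j}|M_{ij}|,\qquad \|M\|_u=\sum_i\pi_u(i)\|M_i\|_1 .$$
Note that $\|MN\|_u\le\|M\|_u\|N\|$ and $\|P^{uv}N\|_u\le\|N\|_v$.

For leaves $x,y$, possibly equal, let $F^{xy}_{ij}=\mathbb P[X_x=i,X_y=j]$, and let $\hat F^{xy}$ be its empirical estimate. For a real matrix or row vector $M$, define $\mathrm{sm}(M)$ as follows. Replace each row by a nearest probability vector in $\ell_1$, and then mix it with the uniform distribution, giving the latter weight $\rho$.

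2.1. *Candidates.* A *candidate* is a tuple $z=(p,W,(A^c)_{c\in W})$. Here $p$ is a probability vector, $W$ is a set of one or two leaves, and each $A^c$ is a stochastic matrix with $\|(A^c)^{-1}\|\le2\Lambda$. The candidate *represents* an internal vertex $u$ if $W$ is a witness set for $u$ and
$$\|p-\pi_u\|_1\le\xi,\qquad \|A^c-P^{uc}\|\le\xi\quad(c\in W).$$
In that case,
$$\|(A^c)^{-1}-(P^{uc})^{-1}\|\le2\Lambda^2\xi. \tag{1}$$
A list $\mathcal Z$ of candidates is *complete* if, after a relabeling of the internal states, every internal vertex $u$ is represented by some $z_u\in\mathcal Z$. The algorithm takes such a list as input.

The first step is to estimate the channel from $u$ to every leaf $x$. A witness outside the branch of $x$ gives the right answer, but we do not know which witness that is. It turns out that one can always use the more pessimistic of the two. Let $R^{z,x}$ be a stochastic matrix maximizing the concave function
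$$\hat\Phi(R)=2\min_{c\in W}\langle\hat F^{cx},(A^c)^{-1}R\rangle-\sum_ip_i\|R_i\|_2^2. \tag{2}$$
In the exceptional case $W=\{x\}$, set $R^{z,x}=A^x$ instead.

2.2. *Blocks.* Next we group the leaves into sets that are nearly independent given the hidden state. For distinct leaves $x,y$, solve the linear program
$$\hat s_z(x,y)=\max_{\|S\|\le\Lambda}\Big\{\langle\hat F^{xy},S\rangle-\sum_ip_i\Big(\|R^{z,y}_i\|_2^2+\|(R^{z,x}S-R^{z,y})_i\|_1\Big)\Big\}, \tag{3}$$
where $S$ ranges over real $k\times k$ matrices. For $t=1,\dots,n$, let
$$\eta_t=(2n-2t+1)\Delta .$$
Let $G_t(z)$ be the graph on $[n]$ that joins $x$ and $y$ when $\max\{\hat s_z(x,y),\hat s_z(y,x)\}>\eta_t$. Its components are called *blocks*. They form a partition $\Pi_t(z)$ of the leaves.

2.3. *Assembly.* A *kernel on* $B\subseteq[n]$ is a stochastic matrix $K$ with rows indexed by $[k]$ and columns by $[k]^B$. For kernels $K_j$ on disjoint sets, $\bigotimes_jK_j$ denotes the kernel whose $i$th row is the product of their $i$th rows. On trees, this operation identifies the roots. Multiplying on the left by a $k\times k$ stochastic matrix adds an edge above the root.

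**Algorithm** ASSEMBLE

1. Estimate all $F^{xy}$. For each $z\in\mathcal Z$, compute all $R^{z,x}$ and $\Pi_t(z)$.

2. For $t=1,\dots,n$, draw a fresh batch of samples, with empirical mean $\hat{\mathbb E}$. For each $z=(p,W,A)\in\mathcal Z$ and $B\in\Pi_t(z)$, choose a kernel $K_t[z,B]$ as follows.
   - The first option is the star $\bigotimes_{x\in B}\mathrm{sm}(R^{z,x})$.
   - If $t\ge2$, consider each $z'=(p',W',A')\in\mathcal Z$ for which $B$ is a union of blocks of $\Pi_{t-1}(z')$. For each $c'\in W'$, add the option
   $$\mathrm{sm}\big(R^{z,c'}(A'^{c'})^{-1}\big)\bigotimes_{B'\in\Pi_{t-1}(z'),\,B'\subseteq B}K_{t-1}[z',B']. \tag{4}$$
   - If $|B|=1$ or $W\subseteq B$, choose the star. Otherwise fix $c\in W\setminus B$ and choose an option $K$ maximizing
   $$\mathrm{score}(K)=\hat{\mathbb E}\sum_i\big((A^c)^{-1}\big)_{X_c,i}\log K(i,X_B). \tag{5}$$

3. For each $z=(p,W,A)\in\mathcal Z$, let $\nu_z=\mathrm{sm}(p)\bigotimes_{B\in\Pi_n(z)}K_n[z,B]$. Using a fresh batch, output a $\nu_z$ with the largest score $\hat{\mathbb E}\log\nu_z(X_{[n]})$.

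Each $K_t[z,B]$ is stored as a $k$-state model on a rooted tree of depth at most $t$ with leaf set $B$. This tree has $O(n^2)$ vertices, so entries of the kernel can be computed by the sum-product recursion. The output is a $k$-state Markov model on a tree. It can be made binary by deleting or suppressing hidden vertices of degree at most 2 and splitting vertices of high degree with identity edges.

**3. Error analysis.** Theorem 1 follows from the next statement. As in [13], running time counts operations on real numbers. The optimization problems (2) and (3) are a convex quadratic program and a linear program, and can be solved in polynomial time.

THEOREM 4. *Given a complete list $\mathcal Z$, algorithm* ASSEMBLE *learns a $\Lambda$-visible model from $q^{O(1)}\log(|\mathcal Z|/\delta)$ samples in time $(q|\mathcal Z|)^{O(1)}\log(1/\delta)$.*

For the second part of Theorem 1 we use a robust form of Chang's method. It is a special case of Theorem 2.3 of [2].

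PROPOSITION 1 ([2]). *Let $U,V,Y$ be $k\times k$ matrices with entries in $[0,1]$ and smallest singular values at least $\gamma$, where $0<\gamma\le 1$. Let $0<\omega<1$. There is a randomized polynomial-time algorithm that, given $\sum_iU_i\otimes V_i\otimes Y_i$ up to entrywise error $(\omega\gamma/k)^{O(1)}$, returns with probability at least $1/2$ all the terms $U_i\otimes V_i\otimes Y_i$, in some order, up to entrywise error $\omega$.*

PROOF OF THEOREM 1. Let $\mathcal Z$ consist of all candidates whose entries are multiples of $\xi/k$. Then $|\mathcal Z|=q^{O(k^2)}$. Every probability vector is within $\xi$ in $\ell_1$ of one on this grid. If $\|A-P\|\le\xi$ and $\|P^{-1}\|\le\Lambda$, then $\|A^{-1}\|\le2\Lambda$. So the list is complete, and Theorem 4 gives the first claim.

For the second claim, suppose that $a,b,c$ see $u$ from different branches. Their joint law is
$$\sum_i\pi_u(i)\,P^{ua}_i\otimes P^{ub}_i\otimes P^{uc}_i .$$
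Proposition 1 applies with $\gamma=\sigma/(\sqrt k\Lambda)$ and $\omega=\sigma\xi/(20k^4)$. The total mass of the $i$th recovered term is within $k^3\omega$ of $\pi_u(i)$. Its first two marginals, divided by this mass, are within $4k^3\omega/\sigma$ of $P^{ua}_i$ and $P^{ub}_i$ in $\ell_1$. Passing to nearest probability vectors at most doubles these errors, and gives a candidate representing $u$.

Run this procedure $O(\log(n/\delta))$ times on the empirical law of every triple of leaves, and keep every output that is a candidate. The resulting list has size $O(n^3\log(n/\delta))$ and is complete with probability at least $1-\delta/2$. Now apply Theorem 4 with fresh samples. □

PROOF OF COROLLARY 1. The cofactors of a stochastic matrix $P$ have absolute value at most 1. Therefore
$$|(P^{-1})_{ij}|\le1/|\det P|,\qquad\|P^{-1}\|\le k/|\det P|. \tag{6}$$
Every internal vertex has at least two children, so every vertex has a descendant leaf within $\log_2n$ steps. Hence each internal vertex is seen through each of its children, with $\Lambda=k\beta^{-1-\log_2n}$. This proves the first claim.

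Now let all marginals be at least $\sigma$. An internal root has at least three children. Any other internal vertex $u$ has a parent $w$, and
$$(P^{uw})^{-1}=\mathrm{diag}(\pi_w)^{-1}\big((P^{wu})^{-1}\big)^{T}\mathrm{diag}(\pi_u).$$
By (6), this matrix has norm at most $1/(\sigma\beta)$. Either $w$ is a leaf, or it is seen through a child other than $u$. So, after $\Lambda$ is multiplied by $1/(\sigma\beta)$, the vertex $u$ is seen from a third branch. □

The rest of this section proves Theorem 4. We fix a representative $z_u$ for each internal vertex $u$.

*Sampling.* In every kernel built by the algorithm, the matrices on the leaf edges have entries at least $\rho/k$. All logarithms in steps 2 and 3 are therefore bounded in absolute value by $L=n\log(k/\rho)$. Note that $\Lambda L\le q^2/25$.

There are $O(n^2|\mathcal Z|^2)$ scores, and the options in each round are fixed before the batch for that round is drawn. By Hoeffding's inequality, $q^{O(1)}\log(|\mathcal Z|/\delta)$ samples ensure that, with probability at least $1-\delta$:

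- $|\hat F^{xy}-F^{xy}|_1\le\xi$ for all leaves $x,y$;
- every score is within $q^{-3}$ of its expectation over the current batch.

We work on this event from now on.

3.1. *Channels and blocks.* For a vertex $w$ and a leaf $y$, define
$$e_w(y)=\sum_i\pi_w(i)\|P^{wy}_i\|_2^2 .$$

LEMMA 1 (Paths). *Let $u,w$ be vertices and $x,y$ leaves.*

(i) *If $x$ sees $u$ and $w$ is on the path from $u$ to $x$, then $x$ sees $w$, and $(P^{wx})^{-1}=(P^{ux})^{-1}P^{uw}$.*

(ii) *If $w$ is on the path from $u$ to $y$, then*
$$e_w(y)-e_u(y)=\mathbb E\|P^{wy}_{X_w}-P^{uy}_{X_u}\|_2^2\ge0 .$$

(iii) *If $x$ sees $w$ and $w$ is on the path from $x$ to $y$, then for every matrix $R$,*
$$\langle F^{xy},(P^{wx})^{-1}R\rangle=\sum_i\pi_w(i)\langle P^{wy}_i,R_i\rangle .$$

PROOF. Part (i) follows from $P^{ux}=P^{uw}P^{wx}$, since the matrices are square and $\|P^{uw}\|=1$. Part (ii) holds because $\mathbb E[P^{wy}_{X_w}\mid X_u]=P^{uy}_{X_u}$. Part (iii) follows from the Markov property in the form
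$$F^{xy}=(P^{wx})^T\mathrm{diag}(\pi_w)P^{wy}. \tag{7}$$
□

*Estimated channels.* We first justify the minimum in (2).

LEMMA 2 (Channels). *For every internal vertex $u$ and leaf $x$, we have $\|R^{z_u,x}-P^{ux}\|_u\le q^{-24}$.*

PROOF. If $W=\{x\}$, this holds by the definition of $z_u$. Otherwise write $P=P^{ux}$, and let $\Phi$ be the function (2) with $F^{cx},P^{uc},\pi_u$ in place of $\hat F^{cx},A^c,p$. By (1), we have $|\hat\Phi-\Phi|\le9\Lambda^2\xi$ on stochastic matrices.

Some witness lies in a different branch from $x$. Applying Lemma 1(iii) to this witness gives, for every $R$,
$$\Phi(R)\le\sum_i\pi_u(i)\big(2\langle P_i,R_i\rangle-\|R_i\|_2^2\big)=e_u(x)-\sum_i\pi_u(i)\|R_i-P_i\|_2^2 .$$

Now take any $c\in W$, and let $w$ be the last common vertex of the paths from $u$ to $c$ and from $u$ to $x$. The three parts of Lemma 1 give
$$\langle F^{cx},(P^{uc})^{-1}P\rangle=\langle F^{cx},(P^{wc})^{-1}P^{wx}\rangle=e_w(x)\ge e_u(x).$$
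Hence $\Phi(P)\ge e_u(x)$.

A maximizer $R$ of $\hat\Phi$ therefore satisfies $\sum_i\pi_u(i)\|R_i-P_i\|_2^2\le18\Lambda^2\xi$. By Cauchy–Schwarz, $\|R-P\|_u\le(18k\Lambda^2\xi)^{1/2}\le q^{-24}$. □

We write KL for the Kullback–Leibler divergence, with natural logarithms.

LEMMA 3 (Smoothing). *If $P$ is stochastic and $\|M-P\|_u\le q^{-7}$, then*
$$\sum_i\pi_u(i)\,\mathrm{KL}\big(P_i\,\|\,\mathrm{sm}(M)_i\big)\le4\rho .$$
*The same bound holds for a single row with $\ell_1$ error at most $q^{-7}$.*

PROOF. Since $\mathrm{sm}(P)\ge(1-\rho)P$ entrywise, we have $\mathrm{KL}(P_i\|\mathrm{sm}(P)_i)\le2\rho$. All smoothed entries are at least $\rho/k$, and $\|\mathrm{sm}(P)_i-\mathrm{sm}(M)_i\|_1\le2\|P_i-M_i\|_1$. So replacing $\mathrm{sm}(P)_i$ by $\mathrm{sm}(M)_i$ adds at most $(2k/\rho)\|P_i-M_i\|_1$. The average of this over $i$ is at most $2kq^{-4}\le2\rho$. □

*The dependence test.* The exact version of (3) is
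$$s_u(x,y)=\max_{\|S\|\le\Lambda}\big\{\langle F^{xy},S\rangle-e_u(y)-\|P^{ux}S-P^{uy}\|_u\big\}.$$
Compare the two objectives for a fixed $S$. Replacing $\hat F^{xy}$ by $F^{xy}$ costs at most $\Lambda\xi$. Replacing $p$ by $\pi_u$ costs at most $3\Lambda\xi$. By Lemma 2, replacing the estimated channels by the true ones then costs at most $(\Lambda+3)q^{-24}$. Hence
$$|\hat s_{z_u}(x,y)-s_u(x,y)|\le\Delta. \tag{8}$$

LEMMA 4 (Monotone test). *Let $u$ be an internal vertex and $x,y$ distinct leaves. Let $w$ be the last common vertex of the paths from $u$ to $x$ and from $u$ to $y$.*

(i) *If $w=u$, then $s_u(x,y)\le0$.*

(ii) *If $v$ is on the path from $u$ to $w$, then $s_u(x,y)\ge s_v(x,y)$.*

(iii) *If $x$ sees $w$, then $s_u(x,y)\ge\mathbb E\|P^{wy}_{X_w}-P^{uy}_{X_u}\|_2^2$.*

PROOF. (i) By (7), for every $S$,
$$\langle F^{xy},S\rangle-e_u(y)=\sum_i\pi_u(i)\big\langle P^{uy}_i,(P^{ux}S-P^{uy})_i\big\rangle\le\|P^{ux}S-P^{uy}\|_u .$$

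(ii) Lemma 1(ii) gives $e_u(y)\le e_v(y)$. Moreover, for every $S$,
$$\|P^{ux}S-P^{uy}\|_u=\|P^{uv}(P^{vx}S-P^{vy})\|_u\le\|P^{vx}S-P^{vy}\|_v .$$

(iii) Take $S=(P^{wx})^{-1}P^{wy}$. Then $\|S\|\le\Lambda$ and $P^{ux}S=P^{uy}$. By Lemma 1(iii), $\langle F^{xy},S\rangle=e_w(y)$. Now apply Lemma 1(ii). □

*Structure of the blocks.* A branch may be split into several blocks. The next two lemmas show that this does no harm.

LEMMA 5 (Nesting). *Every block of $\Pi_t(z_u)$ lies in a single branch at $u$. If $t\ge2$ and $B\in\Pi_t(z_u)$ lies in the branch containing an internal neighbor $v$ of $u$, then $B$ is a union of blocks of $\Pi_{t-1}(z_v)$.*

PROOF. For leaves in different branches, Lemma 4(i) and (8) give $\hat s_{z_u}\le\Delta\le\eta_t$. This proves the first claim.

Let $B'\in\Pi_{t-1}(z_v)$ meet $B$. By the first claim, $B'$ lies in one branch at $v$, and this branch does not contain $u$. So Lemma 4(ii) applies to every pair of leaves in $B'$. If such a pair has $\hat s_{z_v}(x,y)>\eta_{t-1}$, then (8) gives
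$$\hat s_{z_u}(x,y)>\eta_{t-1}-2\Delta=\eta_t .$$
Thus $B'$ is connected in $G_t(z_u)$, and $B'\subseteq B$. □

For a kernel $K$ on $B$, and for disjoint sets of leaves $B_1,\dots,B_m$, define
$$D_u(K)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_B\mid X_u)\,\|\,K(X_u,\cdot)\big),$$
$$I_u(B_1,\dots,B_m)=\sum_jH(X_{B_j}\mid X_u)-H(X_{B_1},\dots,X_{B_m}\mid X_u),$$
where $H$ is entropy. For kernels $K_j$ on $B_j$, we have
$$D_u\Big(\bigotimes_jK_j\Big)=I_u(B_1,\dots,B_m)+\sum_jD_u(K_j). \tag{9}$$
In particular, $I_u$ is the minimum of $D_u$ over product kernels. By data processing, $I_u$ does not increase when sets are shrunk or deleted.

LEMMA 6 (Near independence). *For every internal vertex $u$ and $1\le t\le n$, we have $I_u(\Pi_t(z_u))\le q^{-10}$.*

PROOF. Root the tree at $u$. Every vertex $w\ne u$ is seen by a leaf at or below it. Indeed, a leaf sees itself, and a witness set for $w$ has a member outside the branch at $w$ that contains $u$.

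Choose such a leaf $x_w$ for each $w\ne u$, going from the top down. Whenever $x_w$ is at or below a child $w'$ of $w$, take $x_{w'}=x_w$. This is allowed by Lemma 1(i). Color each $w\neq u$ by the block containing $x_w$. Call an edge from a parent $w$ to a child $w'$ *cut* if $w=u$ or if its endpoints have different colors.

Define a law $\mathbb Q$ on the states of all vertices by modifying the model on the cut edges. On such an edge, draw $X_{w'}$ from $P^{uw'}_{X_u}$ instead of $P^{ww'}_{X_w}$. Under $\mathbb Q$, the blocks are independent given $X_u$. By data processing and the chain rule,
$$I_u(\Pi_t(z_u))\le\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{(w,w')\text{ cut}}\mathbb E\,\mathrm{KL}\big(P^{ww'}_{X_w}\,\|\,P^{uw'}_{X_u}\big). \tag{10}$$

The terms with $w=u$ vanish. Fix any other cut edge, and put $x=x_w$ and $y=x_{w'}$. These leaves lie in different blocks. In particular $x\ne y$, so the paths from $u$ to $x$ and $y$ part at $w$. By Lemma 4(iii) and (8),
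$$\mathbb E\|P^{wy}_{X_w}-P^{uy}_{X_u}\|_2^2\le\eta_t+\Delta\le2n\Delta\le q^{-22}.$$
Write $Y=P^{ww'}_{X_w}$ and $\bar Y=P^{uw'}_{X_u}=\mathbb E[Y\mid X_u]$. Then
$$Y-\bar Y=(P^{wy}_{X_w}-P^{uy}_{X_u})(P^{w'y})^{-1}.$$
Since $y$ sees $w'$, it follows that $\mathbb E\|Y-\bar Y\|_2^2\le k\Lambda^2q^{-22}$.

Let $V_j=\mathrm{Var}(Y_j\mid X_u)$. Jensen's inequality and the bound $\log(1+r^2)\le r$ for $r\ge0$ give
$$\mathbb E\Big[Y_j\log\frac{Y_j}{\bar Y_j}\,\Big|\,X_u\Big]\le\bar Y_j\log\Big(1+\frac{V_j}{\bar Y_j^2}\Big)\le\sqrt{V_j}.$$
(If $\bar Y_j=0$, the left side is 0.) Summing over $j$ and using Cauchy–Schwarz,
$$\mathbb E\,\mathrm{KL}(Y\|\bar Y)\le\big(k\,\mathbb E\|Y-\bar Y\|_2^2\big)^{1/2}\le k\Lambda q^{-11}.$$
There are fewer than $2n$ terms in (10), and $2nk\Lambda\le q$. □

3.2. *Accumulation of errors.* At a genuine candidate, the score (5) estimates the conditional log-likelihood of every option. This includes options built from spurious candidates.

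LEMMA 7 (Selection). *Let $B\in\Pi_t(z_u)$ with $|B|\ge2$. Every option $K$ for $K_t[z_u,B]$ satisfies*
$$D_u(K_t[z_u,B])\le D_u(K)+6q^{-3}.$$

PROOF. By Lemma 5, $B$ lies in one branch at $u$, and this branch is not a single leaf. So $W\not\subseteq B$, and the algorithm uses (5) with a witness $c\notin B$. Put
$$f=\sum_i\big((P^{uc})^{-1}\big)_{X_c,i}\log K(i,X_B),$$
so that $|f|\le\Lambda L$. By the sampling bound and (1),
$$|\mathrm{score}(K)-\mathbb Ef|\le q^{-3}+2\Lambda^2\xi L\le2q^{-3}.$$

Let $\mathbb P'$ be the law of $(X_u,X_c,X_B)$ under which $(X_u,X_c)$ and $(X_u,X_B)$ keep their laws, while $X_c$ and $X_B$ are independent given $X_u$. Under $\mathbb P'$, the conditional mean of $((P^{uc})^{-1})_{X_c,i}$ given $(X_u,X_B)$ is the indicator of $X_u=i$. Hence
$$\mathbb E'f=\mathbb E\log K(X_u,X_B)=-H(X_B\mid X_u)-D_u(K).$$

The divergence of the true law from $\mathbb P'$ is $I_u(\{c\},B)$. By Lemma 6, this is at most $q^{-10}$. Pinsker's inequality then gives $|\mathbb Ef-\mathbb E'f|\le\sqrt2\,q^{-5}\Lambda L\le q^{-3}$.

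So the score of every option $K$ is within $3q^{-3}$ of $-H(X_B\mid X_u)-D_u(K)$. The entropy term does not depend on $K$, and the claim follows. □

LEMMA 8 (Additive error). *Let $B\in\Pi_t(z_u)$ lie in a branch at $u$ all of whose leaves are within distance $t$ of $u$. Then*
$$D_u(K_t[z_u,B])\le t|B|q^{-2}.$$

PROOF. We use induction on $t$. If $|B|=1$, Lemmas 2 and 3 bound the left side by $4\rho\le q^{-2}$. This covers the case $t=1$.

If $|B|\ge2$, then $t\ge2$ and the neighbor $v$ of $u$ in this branch is internal. By Lemma 5, $B$ is a union of blocks $B_1,\dots,B_m$ of $\Pi_{t-1}(z_v)$. Each of them lies in a branch at $v$ not containing $u$, so the induction hypothesis applies to it. Let $K'=\bigotimes_jK_{t-1}[z_v,B_j]$. By (9) and Lemma 6,
$$D_v(K')\le q^{-10}+(t-1)|B|q^{-2}.$$

Write $z_v=(p',W',A')$, and choose $c'\in W'$ outside the branch at $v$ that contains $u$. Then $P^{uv}=P^{uc'}(P^{vc'})^{-1}$. By Lemma 2 and (1), the matrix $M=R^{z_u,c'}(A'^{c'})^{-1}$ satisfies
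$$\|M-P^{uv}\|_u\le2\Lambda q^{-24}+2\Lambda^2\xi\le q^{-7}.$$

The kernel $\mathrm{sm}(M)K'$ is one of the options (4). Since $X_u,X_v,X_B$ is a Markov chain, data processing, the chain rule and Lemma 3 give
$$D_u(\mathrm{sm}(M)K')\le4\rho+D_v(K').$$
Lemma 7 completes the induction, because $4\rho+q^{-10}+6q^{-3}\le q^{-2}$. □

PROOF OF THEOREM 4. Fix any internal vertex $u$. All leaves are within distance $n$ of $u$, so Lemma 8 applies to every block of $\Pi_n(z_u)$. By data processing, the chain rule, (9) and Lemmas 3 and 6,
$$\mathrm{KL}(\mu\|\nu_{z_u})\le4\rho+q^{-10}+n^2q^{-2}.$$
The selection in step 3 adds at most $2q^{-3}$. So the output $\nu$ satisfies
$$\mathrm{KL}(\mu\|\nu)\le(n^2+1)q^{-2}\le\varepsilon^2 .$$
By Pinsker's inequality, $\nu$ is within $\varepsilon$ of $\mu$ in total variation. The algorithm solves $O(n^2|\mathcal Z|)$ convex programs and computes $O(n^2|\mathcal Z|^2)$ scores, which gives the time bound. □

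**4. Concluding remarks.** Several questions remain.

- Can the witness set be reduced to a single leaf that need not be adjacent? We use the second witness both to estimate channels and to score the branch that contains the first.
- In the first part of Theorem 1, the sample size is polynomial in $k$ but the running time is not. The only obstacle is the length of the candidate list. Is time polynomial in $k$ possible under (A) alone?
- Our exponents are large, and we have not tried to reduce them. For symmetric two-state models, the bounds of [5] are much better.

## APPENDIX: PROOFS FOR SMALL DETERMINANTS

The proof of Theorem 2 begins by clustering the leaves according to pairwise dependence, as in [6, 7]. We show that each cluster is visible and that the clusters are nearly independent.

We use two standard facts about the Dobrushin coefficient, both proved by coupling:
$$\tau(MK)\le\tau(M)\tau(K),\qquad\tau\Big(\bigotimes_jK_j\Big)\le\sum_j\tau(K_j). \tag{11}$$

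PROOF OF THEOREM 2. If the root is a leaf, make it a hidden vertex and attach that leaf to it by an identity edge. The hypothesis is preserved, and there are at most $2n$ edges. For a leaf $x$ below $u$, taking the product over the path from $u$ to $x$,
$$\tau(P^{ux})\le\prod_e\tau(P^e)\le|\det P^{ux}|^{1/C}. \tag{12}$$
Put
$$d(x,y)=|F^{xy}-\pi_x^T\pi_y|_1,\qquad\eta=\frac1{3k^2}\Big(\frac{\varepsilon}{8n^3}\Big)^{2C}.$$
With probability at least $1-\delta/2$, we can estimate every $d(x,y)$ to within $\eta$. Join distinct leaves when the estimate exceeds $2\eta$, and call the components *clusters*. Joined pairs have $d\ge\eta$, and pairs in different clusters have $d\le3\eta$.

*Each cluster is visible.* Consider the subtree spanned by a cluster. A vertex $u$ of degree at least 3 in this subtree has at least two children in it. Let $v$ be one of them. Since the cluster is connected, some joined pair $x,y$ has $x$ at or below $v$ and $y$ on the other side of the edge $(u,v)$.

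Both $\pi_x$ and $\mathrm{Law}(X_x\mid X_y)$ are mixtures of the rows of $P^{ux}$. So $\eta\le d(x,y)\le2\tau(P^{ux})$. By (12) and (6), $x$ sees $u$ with
$$\Lambda=k(2/\eta)^C=(nk/\varepsilon)^{O(C^2)}.$$
After vertices of degree 2 are suppressed, the marginal on the cluster is therefore the leaf law of a $\Lambda$-visible model.

*The clusters are nearly independent.* For each vertex $w$, choose a leaf $x_w$ at or below $w$ that maximizes $|\det P^{wx_w}|$. Determinants are multiplicative, so we can arrange that each internal vertex shares its choice with one of its children. Color $w$ by the cluster of $x_w$.

Suppose that $w$ and its child $w'$ have different colors. Put $x=x_w$, $y=x_{w'}$ and $\gamma=|\det P^{wy}|$. The paths from $w$ to $x$ and $y$ share only $w$, and $|\det P^{wx}|\ge\gamma$. By (7),
$$F^{xy}-\pi_x^T\pi_y=(P^{wx})^T\Sigma P^{wy},\qquad\Sigma=\mathrm{diag}(\pi_w)-\pi_w^T\pi_w .$$
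Let $g=\mathrm{tr}\,\Sigma$. This is the probability that two independent copies of $X_w$ differ. If $\gamma>0$, then (6) gives $g\le|\Sigma|_1\le3\eta(k/\gamma)^2$. In all cases,
$$g\gamma^2\le3k^2\eta .$$

Let $N$ be the kernel from $X_w$ to the leaves at or below $w'$. Each such leaf $y'$ has $|\det P^{wy'}|\le\gamma$. Applying (11) recursively and then (12), we get
$$\tau(N)\le\sum_{y'}\ \prod_{e\text{ on the path from }w\text{ to }y'}\tau(P^e)\le n\gamma^{1/C}.$$
Now replace $P^{ww'}$ by the matrix all of whose rows equal $\pi_{w'}$. This amounts to feeding $N$ an independent copy of $X_w$. It changes the leaf law in total variation by at most
$$g\,\tau(N)\le n(g\gamma^2)^{1/(2C)}\le\varepsilon/(8n^2).$$

Make this replacement on all bichromatic edges, in order of increasing depth. The replacements preserve all vertex marginals, and nothing below an edge has been changed when that edge is treated. So the bound holds at every step. In the final model the clusters are independent.

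Thus $\mu$ is within $\varepsilon/(4n)$ of some product measure over the clusters. By the triangle inequality, it is within $(n+1)\varepsilon/(4n)\le\varepsilon/2$ of the product of its own cluster marginals. Learn each marginal with accuracy $\varepsilon/(2n)$ and failure probability $\delta/(2n)$, using Theorem 1, or the empirical law for clusters of at most two leaves. Finally, join the resulting trees by rank-one edges. □

For Theorem 3 we start from the encoding of noisy parity in [12, 13]. We approximate each singular edge by a long nonsingular path, and attach a nearly uninformative subtree to each new vertex.

PROOF OF THEOREM 3. The state space is $\mathbb F_2^2$. Let $G$ be the transition that keeps the first bit and replaces the second by a fresh uniform bit. Given $a\in\mathbb F_2^m$, define a singular model as follows. Its root $v_0$ is a leaf with a uniform state. Its other leaves are $\ell_1,\dots,\ell_{m+1}$, and its internal vertices are $v_1,\dots,v_m$.

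- On the edge from $v_{j-1}$ to $v_j$, apply $G$ and then the permutation $(s,x)\mapsto(s+a_jx,x)$.
- On the edge from $v_j$ to $\ell_j$, for $1\le j\le m$, swap the two bits and then apply $G$.
- On the edge from $v_m$ to $\ell_{m+1}$, flip the first bit with probability $\alpha$ and then apply $G$.

The first bits of $\ell_1,\dots,\ell_m$ form a uniform vector $x$. The first bits of $v_0$ and $\ell_{m+1}$ sum to $y=\langle a,x\rangle+e$. The first bit of $v_0$ and the second bits of all the leaves are uniform, mutually independent, and independent of $(x,y)$. So a sample of this model can be simulated from one noisy parity example.

Next, subdivide each of the $2m+1$ edges into $m$ edges carrying $(I+G)/2$, and absorb the permutation or flip into the first or last of them. Each determinant now has absolute value $1/4$ or $(1-2\alpha)^2/4$. Since
$$\big((I+G)/2\big)^m=2^{-m}I+(1-2^{-m})G,$$
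the leaf law changes by at most $(2m+1)2^{-m}$.

To each new vertex attach, by an edge, a complete binary tree of height $h=\lceil\log_2m\rceil$. Each added edge copies the state with probability $\theta=(2\beta)^{1/3}$ and otherwise draws a uniform state. Its determinant is $\theta^3=2\beta$. All matrices are doubly stochastic, so the model belongs to the class in (i). It has $n\le5m^3$ leaves for $m\ge2$.

The probability that some added leaf is joined to its attachment vertex by copying edges only is at most $n\theta^h$. Outside this event, the added leaves are unchanged if the attached trees are fed independent uniform states. Write $b=\log_2(1/\beta)>20$. Without knowing $a$, we can therefore simulate a sample of the whole model with total variation error at most
$$5m^{3-(b-1)/3}+(2m+1)2^{-m}.$$
For $O(n^{b/20})=O(m^{3b/20})$ samples, the total error is $O(m^{10/3-11b/60})=o(1)$.

Suppose that a learner as in (i) exists, and run it on the simulated samples. With probability at least $0.9-o(1)$, its output induces a law $\nu$ on $(x,y)$ within $\varepsilon+o(1)$ of the noisy parity law. The sum-product recursion computes $\nu(x,y)$, and hence $f(x)=\arg\max_y\nu(x,y)$, in polynomial time.

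Each $x$ with $f(x)\ne\langle a,x\rangle$ contributes at least $(1-2\alpha)2^{-m}$ to the $\ell_1$ distance between the two laws. So, for large $m$, $f$ errs on at most $1/8$ of all inputs. Let $u_j$ be the $j$th unit vector. For uniform $x$, we then have $f(x)+f(x+u_j)=a_j$ with probability at least $3/4$. Majority votes recover $a$, and repetition amplifies the success probability. This contradicts the assumption.

Now let $\beta_n\to0$. A polynomial-time learner for this class uses $O(n^s)$ samples for some $s$. Choose a constant $\beta<\beta_0$ with $\log_2(1/\beta)\ge20s$. For large $n$, the models constructed with this $\beta$ belong to the class, and the same contradiction follows. This proves (i).

For (ii), take $\theta=0$. The added edges then have rank one, and the simulation error per sample is exponentially small. The argument therefore applies to every polynomial-time learner. □
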